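# A FINITE-SAMPLE LIKELIHOOD RATIO INEQUALITY AND THE COST OF ADAPTATION FOR MONOTONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We study inference on the value of a monotone function at a point that is not an observation time. The models are the current status model, monotone Poisson regression, and monotone Gaussian regression with known variance. We prove a self-normalized inequality for the Banerjee–Wellner statistic: if the interval on which the log-likelihood ratio is at most $\gamma$ is extended at each end by a fraction $\epsilon$ of its own length, then it misses the true value with probability at most $2\exp\{-\gamma+3\sqrt{1+1/\epsilon}\}$. This holds for every sample size and every monotone function.

At confidence level $1-\alpha\ge1/2$, the expected length of the extended interval is, at every monotone function, within a factor $1+O((\log(1/\alpha))^{-2/3})$ of the least that any set with guaranteed coverage can achieve at that function. Here the design is fixed in the two regression models. No procedure improves this order when $\alpha$ is small, the design has no ties, and at least $600\log(1/\alpha)$ observations are expected on each side of the point. For current status data and levels tending to zero subexponentially, the associated test has the optimal type II error exponent against fixed alternatives and, under a differentiability condition, against moderate ones.

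## 1. Introduction

In the current status model, the nonparametric maximum likelihood estimator (NPMLE) of $F(t_0)$ converges at rate $n^{1/3}$ to a multiple of Chernoff's distribution [Groeneboom and Wellner (1992)]. The multiple involves the unknown derivative of $F$. Banerjee and Wellner (2001) showed that the likelihood ratio (LR) statistic has a limit free of nuisance parameters. The resulting confidence intervals were developed by Banerjee and Wellner (2005), Banerjee (2007) and Groeneboom and Jongbloed (2015). Other asymptotic methods were given by Deng, Han and Zhang (2021) and Mallick, Sarkar and Kuchibhotla (2023), and Han and Kato (2022) bounded the error of Chernoff's approximation. These results require conditions on the local behavior of the function.

Gao, Xiong and Zhao (2018) approached the problem through small error probabilities. They studied a self-normalized Wald statistic, with moderate deviation rate function $\frac23|x|^3$, for deviations $x=o(n^{1/30}/(\log n)^{1/10})$ and Lipschitz densities. They pointed out that little was known about the type II error of competing tests. They also reported that their interval does worse than the LR interval when $F$ is irregular. This suggests a question: can the rate $\frac23|x|^3$ be attained by a procedure that is valid for all sample sizes, all levels and all monotone functions, and is anything better possible?

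Procedures with guaranteed coverage are known, but they are not likelihood ratio procedures. Dümbgen (2003) and Yang and Barber (2019) constructed confidence bands. Kim, Fay and Proschan (2021) gave binomial intervals for current status data that use a window chosen from the design. The closest work is Cai, Low and Xia (2013), in Gaussian models. They compared an interval, at each monotone function, with the shortest valid interval tailored to that function. Their interval is within a constant factor of this benchmark, namely $14.40$ at level $95\%$ and $12.67$ at level $99\%$. For one-sided bounds at a boundary point, Armstrong (2015) showed that adaptation costs a power of $\log\log n$.

In this paper we show that the LR interval becomes valid in finite samples once it is normalized by its own length (Theorem 2.1). We then determine the order of the cost of adaptation (Theorems 2.2 and 2.3). For small $\alpha$, and untied designs with enough points on both sides of $t_0$, the best possible ratio to the Cai–Low–Xia benchmark exceeds one by a quantity of exact order
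$$(\log(1/\alpha))^{-2/3},$$
and the extended LR interval attains this order. For a regular current status model and $\alpha\to0$ subexponentially, its length is asymptotically the one given by the rate $\frac23|x|^3$, and no valid set is shorter. The corresponding test has optimal type II error exponents.

The proofs use no strong approximation. We write the LR statistic as an integral of two random walk maxima, one for each side of $t_0$. The data on one side fix the scale at which the other side can cause an error. On that scale, Spitzer's (1956) combinatorial lemma controls an exponential moment.

Section 2 states the main results. Section 3 derives them from two general inequalities, which are proved in Section 5. Section 4 gives the applications to testing and to confidence intervals in the regular case.

## 2. Main results

### 2.1. The models and the LR statistic

Let $\{Q_y,\ y\in I\}$ be one of the following families. The law $Q_y$ has mean $y$, variance $V(y)$ and density $q_y$.

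- (B) Bernoulli: $I=[0,1]$ and $V(y)=y(1-y)$.
- (P) Poisson: $I=[0,\infty)$ and $V(y)=y$.
- (N) Normal: $I=\mathbb R$ and $V(y)=1$.

Write $I^\circ$ for the interior of $I$ and $\mathcal M$ for the set of nondecreasing functions from $\mathbb R$ to $I$. Fix a point $t_0$.

**Assumption (A1).** The pairs $(T_i,Y_i)$, $1\le i\le n$, are independent and $P(T_i=t_0)=0$. Given $T_i$, the response $Y_i$ has law $Q_{\mu(T_i)}$, where $\mu\in\mathcal M$.

We call $(T_i)$ the design, and write $P_\mu$ for the law of the data. The current status model is case (B) with $T_i$ i.i.d. from $G$. There $\mu=F$ is the distribution function of the event time, and $Y_i$ indicates whether the event has occurred by time $T_i$.

Let $\ell_n(\nu)=\sum_i\log q_{\nu(T_i)}(Y_i)$. The log-likelihood ratio of Banerjee and Wellner (2001) is
$$\Lambda(\theta)=\sup_{\nu\in\mathcal M}\ell_n(\nu)-\sup_{\nu\in\mathcal M,\ \nu(t_0)=\theta}\ell_n(\nu),\qquad\theta\in I^\circ .$$
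For $\gamma>0$, let $L_\gamma\le U_\gamma$ be the endpoints of the interval $\{\theta\in I^\circ:\Lambda(\theta)\le\gamma\}$, and put $W_\gamma=U_\gamma-L_\gamma$.

### 2.2. A self-normalized inequality

No fixed critical value makes the LR interval valid over $\mathcal M$.

**Proposition 2.1.** *In the current status model, let $G$ be continuous with $G(t_0)>0$. Then for every $\gamma>0$,*
$$\lim_{n\to\infty}\ \inf_{\mu\in\mathcal M}P_\mu\big(L_\gamma\le\mu(t_0)\le U_\gamma\big)=0 .$$

An arbitrarily small proportional extension changes this. For $\epsilon>0$, define
$$C(\gamma,\epsilon)=[L_\gamma-\epsilon W_\gamma,\ U_\gamma+\epsilon W_\gamma]\cap I,$$
with $C(\gamma,\epsilon)=I$ if $W_\gamma=\infty$.

**Theorem 2.1.** *Assume (A1). For all $n\ge1$, $\mu\in\mathcal M$, $\gamma>0$ and $\epsilon>0$,*
$$P_\mu\big(\mu(t_0)\notin C(\gamma,\epsilon)\big)\le2\exp\big\{-\gamma+3\sqrt{1+1/\epsilon}\big\}.\tag{2.1}$$
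*The bound also holds conditionally on the design.*

For $0<\alpha\le1/2$, put
$$z=\log(1/\alpha),\qquad\epsilon_\alpha=z^{-2/3},\qquad\gamma_\alpha=z+\log2+3\sqrt{1+z^{2/3}},\qquad C^*_\alpha=C(\gamma_\alpha,\epsilon_\alpha).$$
By (2.1), $C^*_\alpha$ has coverage at least $1-\alpha$ at every $\mu\in\mathcal M$.

### 2.3. The cost of adaptation

A confidence set $C\subset I$ may be randomized, and is assumed jointly measurable in the data and the parameter. Call it *$\alpha$-valid* if $P_\nu(\nu(t_0)\notin C)\le\alpha$ for all $\nu\in\mathcal M$, for the given law of the design. With $|C|$ denoting Lebesgue measure, define
$$\mathcal L_\alpha(\mu)=\inf\{E_\mu|C|:\ C\text{ is }\alpha\text{-valid}\}.$$
This is the benchmark of Cai, Low and Xia (2013), with sets allowed in place of intervals. The competing set may depend on $\mu$ and on the law of the design.

**Assumption (A2).** In cases (P) and (N), the design is deterministic.

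**Theorem 2.2.** *Assume (A1) and (A2). There is an absolute constant $K$ such that, for all $n\ge1$, $0<\alpha\le1/2$ and $\mu\in\mathcal M$,*
$$E_\mu W_z\le\Big(1+\frac{K\log^2(2+z)}{z}\Big)\mathcal L_\alpha(\mu)\tag{2.2}$$
*and*
$$E_\mu|C^*_\alpha|\le\big(1+Kz^{-2/3}\big)\mathcal L_\alpha(\mu).\tag{2.3}$$

The function $\mu$ may have jumps and flat pieces, it may depend on $n$, and $\mu(t_0)$ may be an endpoint of $I$.

**Assumption (A3).** The $T_i$ are either i.i.d. with a continuous distribution function, or deterministic and distinct.

Let $m$ be the smaller of the expected numbers of design points on the two sides of $t_0$.

**Theorem 2.3.** *Assume (A1)–(A3). There are absolute constants $c>0$ and $z_0$ such that, if $z\ge z_0$ and $m\ge600z$, then for every $\alpha$-valid set $C$ there is $\mu\in\mathcal M$ with $0<\mathcal L_\alpha(\mu)<\infty$ and*
$$E_\mu|C|\ge\big(1+cz^{-2/3}\big)\mathcal L_\alpha(\mu).$$

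**Corollary 2.1.** *In none of the three families can the term $3\sqrt{1+1/\epsilon}$ in (2.1) be replaced by a function $\phi(\epsilon)$ that is $o(\epsilon^{-1/2})$ as $\epsilon\to0$.*

**Remark 2.1.** Consider the current status model with $G$ continuous and $t_0>0$. Every $\mu\in\mathcal M$ is a $G$-a.e. limit of continuous distribution functions with the same value at $t_0$, and the laws of the data then converge in total variation. Since lengths are at most one, the results above remain true, with a smaller $c$, if $\mathcal M$ is replaced by the continuous distribution functions.

## 3. Proofs of the main results

Throughout, $p=\mu(t_0)$, and $K$ denotes an absolute constant that may change from line to line. Let $\eta$ be the natural parameter, so that $d\eta(y)=dy/V(y)$ on $I^\circ$ and
$$\log q_w(x)-\log q_u(x)=\int_u^w(x-y)\,d\eta(y).\tag{3.1}$$

Besides (3.1) and Lemma 3.3 below, we use four facts. The function $V$ is concave; $\log q_y(x)$ is concave in $y$; $Q_y$ is stochastically increasing in $y$; and $Q_y$ is the point mass at $y$ when $y$ is an endpoint of $I$. All these properties survive the reflection $(T_i-t_0,Y_i)\mapsto(t_0-T_i,-Y_i)$. It is therefore enough to prove statements about lower endpoints.

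Define, with empty sums equal to zero,
$$M_-(y)=\max_{s\le t_0}\sum_{s\le T_i<t_0}(Y_i-y),\qquad M_+(y)=\max_{s\ge t_0}\sum_{t_0<T_i\le s}(y-Y_i),\qquad D=M_--M_+ .$$
Both maxima are nonnegative and continuous in $y$, and they are independent given the design. The functions $M_-$ and $D$ are nonincreasing, and $M_+$ is nondecreasing. We write $D^+$ and $D^-$ for the positive and negative parts of $D$.

The next three lemmas and two theorems are proved in Section 5. All of them assume (A1).

**Lemma 3.1.** *For $\theta\in I^\circ$, with integrals taken within $I^\circ$,*
$$\Lambda(\theta)=\int_{y>\theta}D^+\,d\eta+\int_{y<\theta}D^-\,d\eta .\tag{3.2}$$
*Moreover:*

(i) *$W_{\gamma'}\le(\gamma'/\gamma)W_\gamma$ for $\gamma'\ge\gamma>0$;*

(ii) *$D(\theta)>0$ if $\theta<L_\gamma$, and $D(\theta)<0$ if $\theta>U_\gamma$;*

(iii) *$\int_{y>\theta}D^+d\eta\le\gamma$ if $\theta\ge L_\gamma$.*

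**Lemma 3.2.** *Let $p\in I^\circ$. The following hold conditionally on the design.*

(i) *For $y\in I^\circ$ with $y>p$, and $x>0$, we have $P_\mu\big((\eta(y)-\eta(p))M_-(y)\ge x\big)\le e^{-x}$.*

(ii) *Let $\theta<b<p$ lie in $I^\circ$, and put $\lambda=\log\frac{\eta(p)-\eta(\theta)}{\eta(p)-\eta(b)}$. For $0<\kappa<1/\lambda$,*
$$E_\mu\exp\Big\{\kappa\int_\theta^bM_+\,d\eta\Big\}\le\frac1{1-\kappa\lambda}.$$

For $0<r<1$, let $A_r(u,w)=\int q_u^rq_w^{1-r}$. For a function $f$, write $\langle f\rangle=\sum_iEf(T_i)$.

**Lemma 3.3.** *Assume also (A2), and let $\nu,\nu',\nu''\in\mathcal M$. If the three functions agree wherever $V(\nu)=0$, then, with $0/0=0$,*
$$E_\nu\Big[\frac{dP_{\nu'}}{dP_\nu}\frac{dP_{\nu''}}{dP_\nu}\Big]\le\exp\Big\langle\frac{(\nu'-\nu)(\nu''-\nu)}{V(\nu)}\Big\rangle.\tag{3.3}$$
*If $V\le\bar v$ between $\nu(t)$ and $\nu'(t)$ whenever these differ, then*
$$E\prod_iA_{1/2}\big(\nu(T_i),\nu'(T_i)\big)^2\le\exp\Big\{-\frac{\langle(\nu-\nu')^2\rangle}{10\bar v}\Big\}.\tag{3.4}$$

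The first general inequality is the key to validity. Its bound does not depend on $n$.

**Theorem 3.1.** *Let $p\in I^\circ$ and $p<a<b$ with $b\in I$. Conditionally on the design,*
$$E_\mu\exp\Big\{\int_a^bM_-\,d\eta\Big\}\le\exp\Big\{\frac{\pi^{3/2}}2\sqrt{\frac{b-p}{a-p}}\Big\}.$$

The second bounds the type II error. For $\theta<p$, let $\mu_\theta$ equal $\mu\wedge\theta$ on $(-\infty,t_0]$ and $\mu$ elsewhere. For $\theta>p$, let $\mu_\theta$ equal $\mu\vee\theta$ on $[t_0,\infty)$ and $\mu$ elsewhere. Then $\mu_\theta\in\mathcal M$ and $\mu_\theta(t_0)=\theta$. These are the least favorable functions used by Cai, Low and Xia (2013).

**Theorem 3.2.** *For $\theta\in I^\circ$ with $\theta<p$, $\gamma>0$ and $0<r<1$,*
$$P_\mu(L_\gamma\le\theta)\le\frac2r\,e^{\gamma(1-r)/r}\prod_{i=1}^nE\Big[A_r\big(\mu(T_i),\mu_\theta(T_i)\big)^{1/r}\Big].$$
*The same bound holds for $P_\mu(U_\gamma\ge\theta)$ when $\theta>p$.*

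**Proof of Proposition 2.1.** Take $\mu=1/2$ on $(-\infty,t_0]$ and $\mu=1$ on $(t_0,\infty)$. Then $M_+=0$ on $(0,1)$. Let $N$ be the number of design points left of $t_0$, and let $S_j$ be the sum of the responses at the $j$ nearest of them. Since $d\eta\ge4\,dy$, (3.2) gives
$$\Lambda(1/2)\ge\max_{1\le j\le N}4\int_{1/2}^1(S_j-jy)^+dy=\max_{1\le j\le N}\frac{2\{(S_j-j/2)^+\}^2}{j}.$$
This tends to infinity in probability by the law of the iterated logarithm. □

**Proof of Theorem 2.1.** Write $L,U,W$ for $L_\gamma,U_\gamma,W_\gamma$, and let $\mathcal E=\{p<L-\epsilon W\}$. If $p=\sup I$, then $\mathcal E$ is empty. If $p=\inf I$, then almost surely $M_-=0$ on $I^\circ$, so $L=p$ by Lemma 3.1(ii). Hence we may assume $p\in I^\circ$.

Condition on the design and on the responses to the right of $t_0$. This fixes $M_+$, and therefore fixes
$$b=\sup\Big\{y\in I^\circ:\ y>p,\ \int_p^yM_+\,d\eta\le\gamma\Big\}\in(p,\sup I].$$

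We claim that $U\ge b$ on $\mathcal E$. Otherwise choose $\theta\in(U,b)$. By Lemma 3.1(ii), $D(p)>0>D(\theta)$. Then (3.2) yields
$$\Lambda(\theta)=\int_p^\theta D^-d\eta\le\int_p^\theta M_+\,d\eta\le\gamma,$$
which contradicts $\theta>U$.

Since $U<\infty$ on $\mathcal E$, we may assume $b<\infty$. Put
$$a=p+\frac{\epsilon}{1+\epsilon}(b-p).$$
On $\mathcal E$ we have $L-p>\epsilon(b-L)$, that is, $L>a$. Hence $D(a)>0$ and
$$\gamma<\Lambda(a)=\int_{y>a}D^+d\eta .$$

There are now two cases. If $b=\sup I$ or $D(b)\le0$, then $\int_a^bM_-\,d\eta>\gamma$. Otherwise $b\in I^\circ$ and $M_-(b)>M_+(b)$. In that case $\int_p^bM_+\,d\eta=\gamma$ and $M_+$ is nondecreasing, so $(\eta(b)-\eta(p))M_-(b)\ge\gamma$.

Both events concern only the responses to the left of $t_0$. Theorem 3.1, Markov's inequality and Lemma 3.2(i) bound the conditional probability of $\mathcal E$ by
$$e^{-\gamma}\Big(\exp\Big\{\frac{\pi^{3/2}}2\sqrt{1+1/\epsilon}\Big\}+1\Big)\le\exp\big\{-\gamma+3\sqrt{1+1/\epsilon}\big\}.$$
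Here we used $\pi^{3/2}/2<2.79$ and $e^{2.79x}+1\le e^{3x}$ for $x\ge1$. Reflection gives the same bound at the upper endpoint. □

**Proof of Theorem 2.2.** By Lemma 3.1(i), $|C^*_\alpha|\le(1+2\epsilon_\alpha)(\gamma_\alpha/z)W_z$. Thus (2.2) implies (2.3).

To prove (2.2), fix an $\alpha$-valid set $C$. Put $d=p-\inf I\in[0,\infty]$ and, for $0<\delta<d$,
$$\beta(\delta)=P_\mu(p-\delta\in C),\qquad\psi_\gamma(\delta)=P_\mu(L_\gamma\le p-\delta).$$
As in Pratt (1961), Fubini's theorem gives
$$\Gamma:=E_\mu|C\cap(-\infty,p)|=\int_0^d\beta(\delta)\,d\delta,\qquad E_\mu(p-L_\gamma)^+=\int_0^d\psi_\gamma(\delta)\,d\delta .$$
We compare these two integrals. We may assume $d>0$.

*Step 1: a reference scale.* Let
$$v(\delta)=\max_{[p-\delta,p]}V,\qquad H(\delta)=\frac{\langle(\mu-\mu_{p-\delta})^2\rangle}{v(\delta)} .$$
The function $v$ is positive and concave, so $v(\delta)/\delta$ is nonincreasing. For $t<t_0$, the ratio $(\mu-\mu_{p-\delta})(t)/\delta=(1-(p-\mu(t))/\delta)^+$ is nondecreasing in $\delta$. Therefore $H$ is continuous and
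$$H(\delta)/\delta\ \text{ is nondecreasing}.\tag{3.5}$$
Theorem 3.2 with $r=1/2$ and (3.4) give
$$\psi_\gamma(\delta)\le4\exp\{\gamma-H(\delta)/10\}.\tag{3.6}$$
Since $V$ is concave and nonnegative,
$$V(x)\ge(1-\delta/d)V(y)\qquad\text{for }p-\delta\le x\le y\le p.\tag{3.7}$$

For $\theta=p-\delta$, let $Z_\theta=\log(dP_\mu/dP_{\mu_\theta})$. By (3.3) and (3.7),
$$E_\mu e^{Z_\theta}=E_{\mu_\theta}e^{2Z_\theta}\le e^{2H(\delta)},\qquad\delta\le d/2.\tag{3.8}$$

Set $\rho=\sup\{\delta\le d/2:H(\delta)\le1\}$, which is positive by (3.5). If $\rho=\infty$, then $H\equiv0$, so $\beta\ge1-\alpha$ and $\Gamma=\infty$. We may thus assume $\rho<\infty$. Then $H(\rho)\le1$, and either $\rho=d/2$ or $H(\rho)=1$.

*Step 2: small and large $\delta$.* Since $P_{\mu_\theta}(\theta\notin C)\le\alpha$, the Cauchy–Schwarz inequality, (3.8) and (3.5) give
$$1-\beta(\delta)\le\sqrt\alpha\,e^{\delta/\rho},\qquad\delta\le\rho .\tag{3.9}$$
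In particular $\beta\ge1/8$ on $(0,\rho/5]$, so that
$$\Gamma\ge\rho/40 .\tag{3.10}$$

Next, for $\gamma\le z$,
$$\int_{20z\rho<\delta<d}\psi_\gamma(\delta)\,d\delta\le40\rho e^{-z}.\tag{3.11}$$
Indeed, if $\rho=d/2$ the range is empty. Otherwise $H(\delta)\ge\delta/\rho$ on the range, and (3.6) applies.

By (3.10) and (3.11), $E_\mu(p-L_z)^+\le K(1+z)\Gamma$. With the reflected bound, this proves (2.2) for $z$ in any bounded range. From now on $z$ is larger than a suitable absolute constant, and
$$s=20\log^2z,\qquad\gamma=z-3s\ge z/2 .$$

*Step 3: intermediate $\delta$.* Let $\rho<\delta\le\delta_1:=\min\{20z\rho,(1-z^{-2})d\}$, and put $\theta=p-\delta$ and $b=p-\rho$. By (3.1), $P_\mu$-almost surely,
$$Z_\theta-Z_b=\int_\theta^b\sum_{T_i<t_0,\ \mu(T_i)>y}(Y_i-y)\,d\eta(y)\le\int_\theta^bM_-\,d\eta .$$
Put $R=\int_\theta^bM_+\,d\eta$. By Lemma 3.1(iii), $L_\gamma\le\theta$ implies $Z_\theta-Z_b-R\le\gamma$. Hence
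$$\psi_\gamma(\delta)\le P_\mu(Z_\theta\le z-s)+P_\mu(Z_b>s)+P_\mu(R>s).$$

A change of measure gives $P_\mu(Z_\theta\le z-s,\ \theta\notin C)\le e^{z-s}\alpha$. So the first term is at most $\beta(\delta)+e^{-s}$. The second term is at most $e^{2-s}$ by (3.8).

If $p=\sup I$, then $R=0$ almost surely. Otherwise (3.7) gives
$$\eta(p)-\eta(\theta)=\int_0^1\frac{\delta\,du}{V(p-u\delta)}\le z^2\int_0^1\frac{\delta\,du}{V(p-u\rho)}\le20z^3\big(\eta(p)-\eta(b)\big).$$
Thus $\lambda\le4\log z$ in Lemma 3.2(ii). Taking $\kappa=1/(2\lambda)$ there, we get $P_\mu(R>s)\le2z^{-5/2}$.

These bounds and (3.9) show that $\psi_\gamma\le\beta+z^{-2}$ on $(0,\delta_1]$.

*Step 4: conclusion.* The only values not yet treated satisfy $(1-z^{-2})d<\delta<d$ and $\delta\le20z\rho$. If there are any, then $d\le40z\rho$, so they have measure at most $40\rho/z$. By (3.10) and (3.11),
$$E_\mu(p-L_\gamma)^+\le\Gamma+60\rho/z+40\rho e^{-z}\le(1+K/z)\Gamma .$$
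Adding the reflected inequality gives $E_\mu W_\gamma\le(1+K/z)E_\mu|C|$. Finally $W_z\le zW_\gamma/(z-3s)$ by Lemma 3.1(i). Taking the infimum over $C$ proves (2.2). □

**Proof of Theorem 2.3.** We use a mixture over random signs, a standard device in minimax testing [Ingster and Suslina (2003)]. Knowing the signs will raise the log-likelihood ratio by order $z^{1/3}$, and a procedure that does not know them cannot recover this gain. Throughout, $z$ is large.

*Step 1: the functions.* Put
$$k=\lceil2z^{1/3}\rceil,\qquad m'=2k\lfloor m/(2k)\rfloor\in[m/2,m],\qquad h=\sqrt{z/(24m')}.$$
Since $m\ge600z$, we have $21h\le1/4$. In all three families, $1/6\le V\le1$ on $[1/4,3/4]$.

By (A3), there are consecutive intervals $J_1,\dots,J_{2k}$, with union $J=[t_1,t_0)$, each containing $m'/(2k)$ design points in expectation. For $\omega\in\{-1,1\}^k$, and also for $\omega=0$, let $\mu^\omega=0$ on $(-\infty,t_1)$ and $\mu^\omega=1/2$ on $[t_0,\infty)$. On $J$, let
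$$\mu^\omega=\frac12-h+\frac h{4k}\times\begin{cases}4j-3-\omega_j&\text{on }J_{2j-1},\\4j-1+\omega_j&\text{on }J_{2j}.\end{cases}$$
These functions are nondecreasing and take values in $[1/2-h,1/2]$ on $J$.

Write $P_\omega$ for the corresponding law, and $\bar P$ for the average of $P_\omega$ over $\omega\in\{-1,1\}^k$. For such $\omega$, put
$$S=\langle(\mu^\omega-\mu^0)^2\rangle=\frac z{384k^2},\qquad s=\frac S{100}.$$
Then $s$ is of exact order $z^{1/3}$.

On each side of $t_0$, the function $H$ associated with $\mu^\omega$ satisfies $H(2h)\ge m'h^2=z/24$. By (3.5) and (3.6), $E_\omega|C^*_\alpha|\le Kh$. With (3.10), this gives
$$0<\mathcal L_\alpha(\mu^\omega)\le Kh.\tag{3.12}$$

*Step 2: known and unknown signs.* Let
$$X_\omega=\sum_{T_i\in J}\log\frac{q_{\mu^\omega(T_i)}(Y_i)}{q_{\mu^0(T_i)}(Y_i)}=\log\frac{dP_\omega}{dP_0}.$$
By (3.4) and Jensen's inequality, $E_\omega e^{-X_\omega/2}\le e^{-S/20}=e^{-5s}$. Therefore
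$$P_\omega(X_\omega\le4s)\le e^{-s}.\tag{3.13}$$

By (3.3), $E_0e^{X_\omega+X_{\omega'}}\le\exp\{\sum_j\omega_j\omega_j'x_j\}$ for constants $0\le x_j\le6S/k$. Averaging over $\omega$ and $\omega'$ gives
$$E_0(d\bar P/dP_0)^2\le\prod_j\cosh x_j\le e^{18S^2/k}\le e^s .$$
Consequently, for every event $\mathcal A$,
$$\bar P\big(\log(d\bar P/dP_0)>2s\big)\le e^{-s},\qquad\bar P(\mathcal A)\le e^{s/2}P_0(\mathcal A)^{1/2}.\tag{3.14}$$

*Step 3: improving on $C$.* Let $\Theta=[1/2-21h,\ 1/2-h]$. For $\theta\in\Theta$, the function $(\mu^\omega)_\theta$ does not depend on $\omega$. Call its law $P^\theta$, and put
$$Z_\theta=\sum_{T_i\in J}\log\frac{q_{\mu^0(T_i)}(Y_i)}{q_\theta(Y_i)}=\log\frac{dP_0}{dP^\theta}.$$
Since $P^\theta(\theta\notin C)\le e^{-z}$, a change of measure and (3.14) give
$$\bar P(\theta\in C)\ge\bar P(Z_\theta\le z-3s)-2e^{-s}.\tag{3.15}$$

Define
$$C_\omega=(C\setminus\Theta)\cup\{\theta\in\Theta:Z_\theta+X_\omega\le z\}.$$
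This set is $\alpha$-valid. Indeed, suppose that $\nu(t_0)=\theta\in\Theta$. Then $e^{Z_\theta+X_\omega}$ is the product over $T_i\in J$ of the factors $q_{\mu^\omega(T_i)}(Y_i)/q_\theta(Y_i)$. Each factor is nondecreasing in $Y_i$, and $\nu(T_i)\le\theta$. So $E_\nu e^{Z_\theta+X_\omega}\le1$, and Markov's inequality applies.

By (3.13), $P_\omega(\theta\in C_\omega)\le P_\omega(Z_\theta\le z-4s)+e^{-s}$ for $\theta\in\Theta$. We may assume that every $E_\omega|C|$ is finite. Integrating over $\Theta$ and using (3.15), we obtain
$$2^{-k}\sum_\omega\big(E_\omega|C|-\mathcal L_\alpha(\mu^\omega)\big)\ge\bar E\big|\{\theta\in\Theta:z-4s<Z_\theta\le z-3s\}\big|-60he^{-s}.\tag{3.16}$$

*Step 4: the size of the improvement.* By (3.3) and (3.4), respectively,
$$P_0(Z_{1/2-h}>z/2)\le e^{-z/2+6m'h^2}=e^{-z/4},\qquad P_0(Z_{1/2-21h}\le z)\le e^{z/2-20m'h^2}=e^{-z/3}.$$
By (3.14), the $\bar P$-probabilities of both events tend to zero as $z\to\infty$.

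Also $\partial_\theta Z_\theta=-\sum_{T_i\in J}(Y_i-\theta)/V(\theta)$, and so
$$\bar E\sup_{\theta\in\Theta}|\partial_\theta Z_\theta|\le6\big(\sqrt{m'}+21hm'\big)\le132hm'=5.5z/h .$$
Hence, with $\bar P$-probability at least $1/2$, the range of $\theta\mapsto Z_\theta$ on $\Theta$ contains $[z/2,z]$ and its Lipschitz constant is at most $22z/h$. On this event, the set in (3.16) has measure at least $sh/(22z)$.

The right side of (3.16) is therefore at least $sh/(50z)$ for large $z$. By (3.12), some $\omega$ satisfies $E_\omega|C|-\mathcal L_\alpha(\mu^\omega)\ge cz^{-2/3}\mathcal L_\alpha(\mu^\omega)$. □

**Proof of Corollary 2.1.** Suppose that (2.1) holds with such a $\phi$, which we may take nonnegative. With $c$ from Theorem 2.3, let $\epsilon=cz^{-2/3}/4$ and $\gamma=z+\log2+\phi(\epsilon)$. Then $C(\gamma,\epsilon)$ is $\alpha$-valid. By Lemma 3.1(i) and (2.2), as $z\to\infty$,
$$E_\mu|C(\gamma,\epsilon)|\le\big(1+(c/2+o(1))z^{-2/3}\big)\mathcal L_\alpha(\mu),$$
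uniformly over $\mu$ and over deterministic designs. This contradicts Theorem 2.3. □

## 4. Applications

This section concerns the current status model, with $F$ and $G$ fixed and $G$ having no atom at $t_0$. Put $p=F(t_0)$. The levels $\alpha_n$ satisfy
$$z_n=\log(1/\alpha_n)\to\infty,\qquad z_n=o(n).\tag{4.1}$$
Then $\gamma_{\alpha_n}\sim z_n$ and $\epsilon_{\alpha_n}\to0$. Write $L$ and $U$ for the LR endpoints at $\gamma_{\alpha_n}$. Some of the results need the usual regularity condition.

**Assumption (A4).** We have $0<p<1$, and $F$ and $G$ have positive derivatives $f$ and $g$ at $t_0$.

Under (A4), set
$$\sigma^2=\frac{4p(1-p)f}{g},\qquad\delta_n=\Big(\frac{3\sigma^2z_n}{2n}\Big)^{1/3}.$$

### 4.1. Hypothesis testing

We reject the hypothesis $F(t_0)=\theta$ when $\theta\notin C^*_{\alpha_n}$. The probability of a type II error is $\beta_n(\theta)=P_F(\theta\in C^*_{\alpha_n})$. Let $\mathrm{KL}(u,w)$ be the Kullback–Leibler divergence of $Q_u$ from $Q_w$, and let $F_\theta$ be the truncation defined before Theorem 3.2.

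**Theorem 4.1.** *Assume (4.1).*

(i) *For fixed $\theta\in(0,1)$ with $\theta\ne p$,*
$$\lim_{n\to\infty}\frac1n\log\beta_n(\theta)=\log\int\exp\{-\mathrm{KL}(F_\theta(t),F(t))\}\,dG(t).$$
*No tests that have level $\alpha_n$ for all null functions in $\mathcal M$ and all examination laws $G'\ll G$ give a smaller lower limit.*

(ii) *Assume also (A4), and let $\theta_n=p\pm x\delta_n$ with $x>1$ fixed. Then*
$$\lim_{n\to\infty}\frac1{z_n}\log\beta_n(\theta_n)=-(x^{3/2}-1)^2 .$$
*No tests that have level $\alpha_n$ for all null functions in $\mathcal M$ give a smaller lower limit, even if $G$ is known.*

**Proof.** We treat null values below $p$. The lower bounds use the classical change of measure [see Hoeffding (1965)], in the following form. For any event $\mathcal A$ and laws $\tilde P$ and $P$, the data processing inequality gives
$$\tilde P(\mathcal A)\log\frac1{P(\mathcal A)}\le\tilde E\log\frac{d\tilde P}{dP}+\log2 .\tag{4.2}$$
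By Theorem 2.1, the lower bounds apply in particular to our test.

(i) Denote the asserted limit by $-e_\theta$, and fix $\theta'\in(\theta,p)$. Since $U-L\le1$, the event $\theta\in C^*_{\alpha_n}$ implies $L\le\theta'$ for large $n$. Theorem 3.2 gives
$$\limsup_{n\to\infty}\frac1n\log\beta_n(\theta)\le\log\int A_r(F,F_{\theta'})^{1/r}dG .$$
Let $\theta'\downarrow\theta$ and then $r\downarrow0$. We have $A_r\le1$, and $A_r(u,w)^{1/r}\to e^{-\mathrm{KL}(w,u)}$ as $r\downarrow0$. So the right side tends to $-e_\theta$ by dominated convergence.

For the lower bound, suppose that $e_\theta<\infty$, and define the probability measure
$$dG'=\exp\{e_\theta-\mathrm{KL}(F_\theta,F)\}\,dG .$$
Let $\tilde P$ be the law of the sample under $(F_\theta,G')$. Its divergence from $P_F$ is $ne_\theta$, and the acceptance region of a competing test has $\tilde P$-probability at least $1-\alpha_n$. Now apply (4.2).

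(ii) By (A4) and monotonicity, $G\{t<t_0:F(t)>p-u\}\sim gu/f$ as $u\downarrow0$. It follows that $\int(F-F_{p-\delta})^2dG\sim g\delta^3/(3f)$ as $\delta\downarrow0$. Hence, for each fixed $x>0$,
$$\frac n{2V(p)}\int(F-F_{p-x\delta_n})^2dG\sim x^3z_n .\tag{4.3}$$
For fixed $r$, Taylor expansion gives
$$A_r(u,w)^{1/r}=1-(1+o(1))\frac{(1-r)(u-w)^2}{2V(p)}\qquad\text{as }u,w\to p.$$
For $x>1$, Theorem 3.2 with $r=x^{-3/2}$ yields
$$\limsup_{n\to\infty}\frac1{z_n}\log P_F(L\le p-x\delta_n)\le\frac{1-r}r-(1-r)x^3=-(x^{3/2}-1)^2 .\tag{4.4}$$
The same bound holds for $P_F(U\ge p+x\delta_n)$.

Let $1<x'<x$. For large $n$, the event $\theta_n\in C^*_{\alpha_n}$ implies that $L\le p-x'\delta_n$ or $U\ge p+x'\delta_n$. Letting $x'\uparrow x$ gives the upper bound.

For the lower bound, take any $x>0$ and $r\in(0,1]$ with $r^2x^3<1$. Let $\tilde P$ be the law of the sample under $F_{\theta_n}+r(F-F_{\theta_n})$. By (4.3), under $\tilde P$ the variable $\log(d\tilde P/dP_{F_{\theta_n}})$ has mean $(r^2x^3+o(1))z_n$ and variance $O(z_n)$. Chebyshev's inequality and a change of measure show that the acceptance region $\mathcal A_n$ of any test of level $e^{-z_n}$ satisfies
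$$\tilde P(\mathcal A_n)\to1.\tag{4.5}$$
The divergence of $\tilde P$ from $P_F$ is $((1-r)^2x^3+o(1))z_n$. For $x>1$, apply (4.2) and let $r\uparrow x^{-3/2}$. □

For comparison, consider the Wald test with known $\sigma^2$, in a range where the NPMLE has the moderate deviation rate $\frac23|x|^3$. Its exponent in part (ii) is $(x-1)^3$. This is strictly smaller than $(x^{3/2}-1)^2$ for every $x>1$.

### 4.2. Pointwise confidence interval

Let $\tau_{\alpha/2}$ be the upper $\alpha/2$ quantile of Chernoff's distribution. The logarithm of the upper tail of this distribution at $x$ is asymptotic to $-\frac23x^3$ [Groeneboom (1989)]. Hence $\delta_n\sim\tau_{\alpha_n/2}(\sigma^2/n)^{1/3}$.

**Theorem 4.2.** *Under (A4) and (4.1),*
$$E_F|C^*_{\alpha_n}|\sim\mathcal L_{\alpha_n}(F)\sim2\tau_{\alpha_n/2}\Big(\frac{\sigma^2}n\Big)^{1/3}.$$

**Proof.** Let $C_n$ be any $\alpha_n$-valid sets. For $0<x<1$, (4.5) with $r=1$ gives $P_F(p\pm x\delta_n\in C_n)\to1$. By Fatou's lemma, $\liminf\mathcal L_{\alpha_n}(F)/\delta_n\ge2$.

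For the other direction, write
$$\frac{E_F(p-L)^+}{\delta_n}=\int_0^\infty P_F(L\le p-x\delta_n)\,dx .$$
For $x>1$, the integrand tends to zero by (4.4). By (4.3), $H(\delta_n)\sim2z_n$. So (3.5) and (3.6) bound the integrand by $4e^{-x/20}$ for almost all $x\ge40$ and all large $n$. By dominated convergence, the integral has upper limit at most one.

The same holds for $U$. Since $\epsilon_{\alpha_n}\to0$, we get $\limsup E_F|C^*_{\alpha_n}|/\delta_n\le2$. As $\mathcal L_{\alpha_n}(F)\le E_F|C^*_{\alpha_n}|$, the theorem follows. □

The last expression in Theorem 4.2 is the length of the interval of Gao, Xiong and Zhao (2018) with the true $\sigma^2$ in place of its estimate.

### 4.3. Conclusions

The extended LR interval is computed from the usual LR endpoints. It needs no bandwidth, no derivative estimate and no smoothness. For regular $F$ and levels satisfying (4.1), its guaranteed coverage costs nothing to first order, and the rate $\frac23|x|^3$ is the limit for all valid procedures.

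The results have two limitations. First, we have not optimized the constants, and the interval is conservative at conventional levels. At $\alpha=0.05$ we have $\gamma_\alpha\approx8.95$ and $\epsilon_\alpha\approx0.48$, while the asymptotic critical value of $\Lambda$ at a regular $F$ is about $1.13$. Second, the proof uses the conditional independence of the data on the two sides of $t_0$, so it does not cover monotone densities or hazard rates.

## 5. Proofs of Theorems 3.1 and 3.2

Section 5.1 proves the integral representation of the LR statistic, and Section 5.2 proves the two elementary lemmas. Section 5.3 obtains Theorem 3.1 from the cycle structure of the concave majorant of a random walk. Section 5.4 proves Theorem 3.2.

### 5.1. A representation of the LR statistic

We optimize one level set at a time. This is a classical way of describing isotonic fits [Robertson, Wright and Dykstra (1988)].

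**Proof of Lemma 3.1.** For $\nu\in\mathcal M$, put $B_y=\{i:\nu(T_i)>y\}$. Let $\ell_n(\theta)$ denote the log-likelihood of the constant function $\theta$. By (3.1),
$$\ell_n(\nu)-\ell_n(\theta)=\int_{I^\circ}\Big\{\sum_{i\in B_y}(Y_i-y)-1_{\{y<\theta\}}\sum_{i=1}^n(Y_i-y)\Big\}d\eta(y).\tag{5.1}$$
Each $B_y$ belongs to the chain of sets $\{i:T_i\ge s\}$, $s\in\mathbb R$. Put $B^*=\{i:T_i>t_0\}$. On the values $\nu(T_i)$, the constraint $\nu(t_0)=\theta$ amounts to $B_y\subset B^*$ for $y>\theta$ and $B_y\supset B^*$ for $y<\theta$.

Maximize the integrand of (5.1) separately for each $y$, with or without the constraint. Suppose that $B$ and $B'$ are maximizers at $y<y'$ over the same part of the chain. Adding the two optimality inequalities gives $(y'-y)(\#B-\#B')\ge0$, so $B'\subset B$. In the constrained problem the inclusion is automatic when $y<\theta<y'$.

The maximizer is empty for $y>\max(\theta,\max_iY_i)$ and is the full set for $y<\min(\theta,\min_iY_i)$. So, except at finitely many $y$, the maximizers are the level sets of a member of $\mathcal M$. Each supremum of (5.1) thus equals the integral of the pointwise maximum. Both suprema are finite.

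The unconstrained maximum of $\sum_{i\in B}(Y_i-y)-\sum_{i\in B^*}(Y_i-y)$ is $\max\{M_-(y),M_+(y)\}$. The constrained maximum is $M_+(y)$ for $y>\theta$ and $M_-(y)$ for $y<\theta$. Subtraction gives (3.2).

(i) Since $\ell_n$ is concave on the convex set $\mathcal M$, the function $\Lambda$ is convex. Its infimum is zero, because the unconstrained supremum is approached by functions with values in $I^\circ$. Hence $\gamma\mapsto W_\gamma$ is concave and nonnegative on $(0,\infty)$, which gives (i).

(ii) If $D(\theta)\le0$, then (3.2) shows that $\Lambda$ is nondecreasing to the right of $\theta$. This is impossible when $\theta<L_\gamma$. The other assertion is symmetric.

(iii) The function $\theta\mapsto\int_{y>\theta}D^+d\eta$ is continuous, nonincreasing and bounded by $\Lambda$. So it is at most $\gamma$ for $\theta\ge L_\gamma$. □

### 5.2. Elementary estimates

**Proof of Lemma 3.2.** Put $\xi=\eta(y)-\eta(p)$. By (3.1), $e^{\xi(x-y)}\le q_y(x)/q_p(x)$. Hence $e^{\xi(Y-y)}$ has mean at most one under $Q_p$, and by stochastic monotonicity also under $Q_u$ for $u\le p$.

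Take the observations left of $t_0$ in order of increasing distance from $t_0$. The products of the factors $e^{\xi(Y_i-y)}$ form a nonnegative supermartingale, and its maximal inequality gives (i).

For (ii), let $\xi(y)=\eta(p)-\eta(y)$. By (i) and reflection, $\xi(y)M_+(y)$ is stochastically dominated by a standard exponential variable for each $y<p$. The measure $d\eta(y)/(\lambda\xi(y))$ is a probability measure on $[\theta,b]$. Jensen's inequality gives
$$E_\mu\exp\Big\{\kappa\int_\theta^bM_+\,d\eta\Big\}\le\int_\theta^bE_\mu e^{\kappa\lambda\xi(y)M_+(y)}\frac{d\eta(y)}{\lambda\xi(y)}\le\frac1{1-\kappa\lambda}.\qquad\square$$

**Proof of Lemma 3.3.** Put $x=(u'-u)(u''-u)/V(u)$. Direct calculation shows that $\int q_{u'}q_{u''}/q_u$ equals $1+x$ in case (B), and $e^x$ in cases (P) and (N).

Next put $\Delta=\frac12|\int_u^wV(y)^{-1/2}dy|$, which is at least $|u-w|/(2\sqrt{\bar v})$. In cases (P) and (N), $A_{1/2}(u,w)^2=e^{-\Delta^2}$. In case (B), $\Delta\le\pi/2$ and
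$$A_{1/2}(u,w)^2=\cos^2\Delta\le1-\frac{4\Delta^2}{\pi^2}\le1-\frac{(u-w)^2}{10\bar v}.$$

In cases (P) and (N), both assertions follow by multiplying over $i$. In case (B), first take the expectation over $T_i$ in each factor, and then use $1+x\le e^x$. □

### 5.3. Proof of Theorem 3.1

By monotone convergence, we may assume $b\in I^\circ$. Let $X_1,X_2,\dots$ be i.i.d. with law $Q_p$ and partial sums $S_j$. Put
$$u_N=E\exp\Big\{\int_a^b\max_{0\le j\le N}(S_j-jy)\,d\eta(y)\Big\},\qquad c_j=E\exp\Big\{\int_a^b(S_j-jy)^+d\eta(y)\Big\}.$$
The responses left of $t_0$ are stochastically smaller than $Q_p$, and $M_-$ is nondecreasing in each of them. Ties in the design only reduce the set of partial sums in the maximum. It therefore suffices to bound $\sup_Nu_N$.

*Step 1: Spitzer's bijection.* We recall the construction of Spitzer (1956); see also Abramson and Pitman (2011). Let $x_1,\dots,x_N$ be real numbers such that distinct nonempty index sets have distinct averages.

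Take a permutation of $\{1,\dots,N\}$. Each of its cycles has exactly one rotation whose proper partial sums lie strictly below the chord. Concatenate these rotations in order of decreasing average. The result is an ordering of the $x_i$, and the segments of the least concave majorant of its partial sums are exactly the cycles. Conversely, the segments of the majorant of any ordering determine a permutation. So the map is a bijection.

For the ordering obtained from a permutation, simultaneously for all $y$,
$$\max_{0\le j\le N}(S_j-jy)=\sum_{\text{cycles }\mathcal C}\Big(\sum_{i\in\mathcal C}x_i-y\,\#\mathcal C\Big)^+ .$$
Integrate against $d\eta$ over $[a,b]$, exponentiate, and sum over permutations. Both sides of the resulting identity are continuous in $(x_i)$, so the identity holds without the assumption of distinct averages.

Taking $x_i=X_i$ and then expectations gives
$$u_N=\frac1{N!}\sum_{\text{permutations}}\ \prod_{\text{cycles }\mathcal C}c_{\#\mathcal C}.$$
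By the exponential formula for cycles, for $0<t<1$,
$$(1-t)\sum_{N\ge0}u_Nt^N=\exp\Big\{\sum_{j\ge1}\frac{(c_j-1)t^j}j\Big\}.$$
The sequence $u_N$ is nondecreasing, and $c_j\ge1$. Letting $t\uparrow1$ gives
$$\log\sup_Nu_N=\sum_{j\ge1}\frac{c_j-1}j.\tag{5.2}$$

*Step 2: the coefficients.* Differentiating in the upper limit of integration, we get
$$c_j-1=\int_a^bE\Big[(S_j-jy)^+\exp\Big\{\int_a^y(S_j-jx)^+d\eta(x)\Big\}\Big]d\eta(y).$$
On $\{S_j\ge jy\}$, (3.1) identifies the exponential with $\prod_{i\le j}q_y(X_i)/q_a(X_i)$. Let $E^{(y)}$ denote expectation when the $X_i$ have law $Q_y$. Then the inner expectation equals
$$E^{(y)}\Big[(S_j-jy)^+\prod_{i\le j}\frac{q_p(X_i)}{q_a(X_i)}\Big].$$

Put $\xi=\eta(a)-\eta(p)$. On the same event,
$$\prod_{i\le j}\frac{q_p(X_i)}{q_a(X_i)}=\exp\Big\{-\int_p^a(S_j-jx)\,d\eta(x)\Big\}\le e^{-j\xi(y-a)} .$$
Also $E^{(y)}(S_j-jy)^+\le\frac12\sqrt{jV(y)}$, because $S_j-jy$ is centered under $E^{(y)}$. Using $\sum_{j\ge1}j^{-1/2}e^{-j\kappa}\le\sqrt{\pi/\kappa}$, we obtain
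$$\sum_{j\ge1}\frac{c_j-1}j\le\frac{\sqrt\pi}2\int_a^b\frac{dy}{\sqrt{V(y)\,\xi\,(y-a)}}.\tag{5.3}$$

*Step 3: concavity of the variance function.* For $p<x<a<y<b$, concavity and $V(b)\ge0$ give $V(y)\ge V(x)(b-y)/(b-p)$. Therefore
$$V(y)\,\xi=\int_p^a\frac{V(y)}{V(x)}\,dx\ge\frac{(a-p)(b-y)}{b-p}.$$
Since $\int_a^b\{(b-y)(y-a)\}^{-1/2}dy=\pi$, the right side of (5.3) is at most $\frac12\pi^{3/2}\sqrt{(b-p)/(a-p)}$. With (5.2), this proves the theorem. □

### 5.4. Proof of Theorem 3.2

Condition on the design. Let $\mu_i=\mu(T_i)$, $\mathcal I=\{i:T_i<t_0,\ \mu_i>\theta\}$ and $\kappa=(1-r)/r$.

For $u\in(\theta,p]$, the density $q_u^rq_\theta^{1-r}/A_r(u,\theta)$ belongs to the family. Denote its mean by $\tilde u$. Thus $\eta(\tilde u)=r\eta(u)+(1-r)\eta(\theta)$, with $\tilde u=u$ if $u=\sup I$. The map $u\mapsto\tilde u$ is increasing.

Put $b=\tilde p$ and
$$X=\sum_{i\in\mathcal I}\log\frac{q_{\tilde\mu_i}(Y_i)}{q_\theta(Y_i)},\qquad R=\int_\theta^bM_+\,d\eta .$$
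By (3.1),
$$X=\int_\theta^b\sum_{i\in\mathcal I,\ \tilde\mu_i>y}(Y_i-y)\,d\eta(y)\le\int_\theta^bM_-\,d\eta .$$
By Lemma 3.1(iii), $L_\gamma\le\theta$ implies $X-R\le\gamma$. The variables $X$ and $R$ are conditionally independent. Hence, given the design,
$$P_\mu(L_\gamma\le\theta)\le e^{\kappa\gamma}\,E_\mu e^{-\kappa X}\,E_\mu e^{\kappa R}.\tag{5.4}$$

Since $q_{\tilde\mu_i}/q_\theta=(q_{\mu_i}/q_\theta)^r/A_r(\mu_i,\theta)$ and $\kappa r=1-r$,
$$E_\mu e^{-\kappa X}=\prod_{i\in\mathcal I}A_r(\mu_i,\theta)^{\kappa+1}=\prod_{i=1}^nA_r\big(\mu(T_i),\mu_\theta(T_i)\big)^{1/r}.$$

If $p=\sup I$, then $R=0$ almost surely. Otherwise Lemma 3.2(ii) applies with $\lambda=-\log(1-r)$, because
$$\kappa\lambda=1-\sum_{j\ge1}\frac{r^j}{j(j+1)}\le1-\frac r2 .$$
In both cases $E_\mu e^{\kappa R}\le2/r$. Insert these bounds in (5.4) and take the expectation over the independent $T_i$. The bound for $U_\gamma$ follows by reflection. □
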